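# Exact Hard Violation Rates for Constrained Markov Decision Processes with Blockwise Adversarial Constraints and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much hard constraint violation bandit feedback forces in Constrained Markov Decision Processes (CMDPs) with $T$ episodes of length $H$, when some policy is feasible in every episode. An adversary picks a new loss in each episode and a new constraint every $m$ episodes, on a schedule known to the learner. For the fully adversarial case $m=1$, $\widetilde{\mathcal O}(\sqrt T)$ regret and hard violation were recently claimed. We show that this is impossible.

For every fixed $m$, consider the least constant $\varepsilon$, independent of the size of the CMDP, for which a no-regret learner can guarantee hard violation $\varepsilon HT+o(T)$. We prove that it equals
$$\varepsilon_m=\max_{0\le u\le 1}\frac{u}{\cosh^2(m\operatorname{arsinh}\sqrt u)}.$$
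Thus $\varepsilon_1=1/2$, $\varepsilon_2=1/8$, and $m^2\varepsilon_m\to0.439\ldots$. A polynomial-time algorithm attains $\varepsilon_m$ with $\widetilde{\mathcal O}(\sqrt T)$ regret, under unknown transitions and an adaptive adversary, without Slater's condition. The lower bound holds even with known transitions and a known strictly feasible policy.

When $m$ may grow with $T$, the minimax hard violation is $\Theta\big(HT/(\sqrt m\,\min\{m,\ln T\}^{3/2})\big)$. This holds for $H\ge2$, at least of order $Hm\ln^4T$ states, and at most $T^{1/10}$ states and actions.

## 1 Introduction

A reinforcement learning agent often has to respect a safety or budget requirement while it minimizes its loss. The Constrained Markov Decision Process (CMDP) (Altman, 1999) is the standard model for such tasks. In its online version, a learner plays $T$ episodes and is judged by its *regret* and its *cumulative constraint violation*. Three features of this problem motivate our work.

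1. **Hard violation.** Only the positive part of each episode's violation counts, so a cautious episode cannot offset an unsafe one.
2. **Adversarial losses and constraints.** No distribution is assumed for either. The learner competes with the best policy that is feasible in all episodes.
3. **Bandit feedback.** Losses and constraint costs are seen only along the learner's own trajectory.

Sinha & Vaze (2024) handled the first two features in Constrained Online Convex Optimization (COCO). Zhu et al. (2025) brought their method to CMDPs with fully observed adversarial constraints. Anonymous (n.d.) asked whether $\widetilde{\mathcal O}(\sqrt T)$ regret and hard violation survive all three features under unknown transitions, and claimed a positive answer.

Two gaps remain. **(G1)** The bandit analysis of Anonymous (n.d.) is incorrect, and, as Section 4.1 shows, no learner with bandit feedback achieves the claimed bounds. **(G2)** Impossibility results, such as those of Aggarwal (2026) for COCO with noisy constraint values, do not tell us the best level of safety that can be reached in a CMDP, or how to reach it.

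To address both gaps, we let the adversary replace the constraint once every $m$ episodes. For instance, the risk profile of a treatment may change between cohorts of $m$ patients. The case $m=1$ is the model of Anonymous (n.d.).

**Table 1:** Hard violation under changing constraints. $C$ measures the total non-stationarity and can be linear in $T$. The last two rows refer to the range of sizes in Corollary 2.

| Work | Constraints | Constraint feedback | Hard violation |
|---|---|---|---|
| Zhu et al. (2025) | adversarial | full | $\widetilde{\mathcal O}(\sqrt T)$ |
| Stradi et al. (2024) | non-stationary | bandit | $\widetilde{\mathcal O}(\sqrt T+C)$ |
| Anonymous (n.d.) | adversarial | bandit | $\widetilde{\mathcal O}(\sqrt T)$ claimed, refuted here |
| **This work** | known blocks, fixed $m$ | bandit | $\varepsilon_mHT+o(T)$, optimal constant for no-regret learners |
| **This work** | known blocks, growing $m$ | bandit | $\Theta\big(HT/(\sqrt m\min\{m,\ln T\}^{3/2})\big)$ |
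| **This work** | $T/m$ unannounced changes | bandit | $\widetilde\Theta(HT/\sqrt m)$ |

**Our Contributions:** We answer the following question. **(CQ)** *"Under bandit feedback, what is the least hard violation that a no-regret learner can guarantee when the constraint is chosen adversarially every $m$ episodes?"* All results assume that some policy is feasible in every episode.

- **The exact constant.** For fixed $m$ and a known schedule, the optimal size-independent violation per step is $\varepsilon_m$, where $0.439\le m^2\varepsilon_m\le1/2$ (Theorems 2 and 4). This is far below the statistical error of order $1/\sqrt m$ with which $m$ episodes estimate the violation of a block.
- **The exact tail.** In the same sense, for every $u\in(0,1)$, the optimal fraction of episodes with violation at least $uH$ is $1/\cosh^2(m\operatorname{arsinh}\sqrt u)$. One algorithm attains it for all $u$ simultaneously (Corollary 1).
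- **A simple algorithm.** Earlier methods multiply the constraint by an indicator that it was violated. We replace the indicator by a product with one affine factor per trajectory. The product can be negative, but its mean is a Fejér kernel and is nonnegative.
- **Growing blocks.** For CMDPs that are large relative to $m$ and small relative to $T$, we find the minimax rate up to an absolute constant (Corollary 2). Here the lower bound applies to every learner, whatever its regret. Hiding the change times costs at most a further factor $\mathcal O(\ln^{3/2}T)$ (Theorem 6).

Section 2 reviews related work and Section 3 gives the background. Section 4 proves the lower bounds, with known transitions. Section 5 gives the algorithm, for unknown transitions. Section 6 combines the bounds and Section 7 concludes.

## 2 Related Works

We group earlier work by topic and indicate which ideas we borrow.

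**Online Learning in MDPs:** Jin et al. (2020) obtained $\widetilde{\mathcal O}(\sqrt T)$ regret with adversarial losses, bandit feedback and unknown transitions. Lee et al. (2020) proved a high-probability bound against adaptive adversaries, which we use as a black box. Li & Tsuchiya (2026) and Zhang (2026) recently settled the dependence on the size of the MDP.

**Online Learning in CMDPs:** Zhu et al. (2025) control hard violation when adversarial constraints are revealed in full. Yu et al. (2026) study adversarial linear CMDPs and also give a hard violation guarantee. Under bandit feedback, Stradi et al. (2025) bound hard violation for stochastic constraints, and violation with cancellation for adversarial ones. The bounds of Stradi et al. (2024; 2026) degrade with the non-stationarity of the constraints, which can be linear in $T$ in our model.

**Online Learning with Constraints:** Mannor et al. (2009) showed that a comparator which is feasible only on average is too strong. Sinha & Vaze (2024) obtained square-root bounds against comparators that are feasible in every round. Our phase scheme is a discrete version of their exponential multiplier, combined with a standard primal-dual update (see, e.g., Castiglioni et al., 2022).

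The closest earlier work is Aggarwal (2026). It uses pairs of indistinguishable environments to show that, in COCO with noisy constraint values, regret and hard violation cannot both be $\mathcal O(T^{1-\delta})$, even for known Gaussian noise. Our lower bounds rest on the same principle, with the randomness of the trajectory playing the role of noise. We identify the extremal pair of environments and match it with an algorithm.

**Polynomial Methods:** Moment matching, and estimators that switch to a polynomial near a kink, come from functional estimation (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2019). Tian et al. (2017) and Vinayak et al. (2019) learn a population of coin biases from $m$ tosses per coin, to Wasserstein error of order $1/m$ when there are enough coins. Our problem needs only a one-sided polynomial bound, which is why $1/m^2$ is possible.

Such quadratic gains from Chebyshev polynomials are known in approximate inclusion-exclusion (Linial & Nisan, 1990), reliable learning (Kanade & Thaler, 2014) and bounded indistinguishability (Bogdanov et al., 2016). Lemma 2 below is a case of classical moment theory (Karlin & Studden, 1966).

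## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z^+=\max(0,z)$. The map $\operatorname{clip}_I$ is the projection onto an interval $I$. The notation $\widetilde{\mathcal O}$ hides powers of $\ln(SAT/\delta)$.

### 3.1 Constrained Markov Decision Process

There are $S$ states, split into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and $A$ actions. A fixed transition function $\mathcal P$ leads from each layer to the next.

In episode $t\in[T]$, the learner picks a stochastic policy $\pi_t$. The adversary picks losses $\ell_t(s,a)\in[0,1]$ and constraint costs $c_t(s,a)\in[-1,1]$. The learner then runs $\pi_t$ and observes only $(s_h,a_h,\ell_t(s_h,a_h),c_t(s_h,a_h))$ for $h=0,\dots,H-1$.

An *oblivious* adversary fixes all its choices in advance. An *adaptive* adversary may randomize, and sees $\pi_t$ and all earlier episodes before choosing.

Let $V^\pi(g)=\mathbb E\sum_{h<H}g(s_h,a_h)$ under $\pi$. Every adversary satisfies the next two assumptions, except that Section 5.3 relaxes the second.

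**Assumption 1 (Feasibility).** The set $\Pi^\star=\{\pi:V^\pi(c_t)\le0\text{ for all }t\in[T]\}$ is nonempty.

**Assumption 2 (Blocks).** $T=Km$, and $c_t$ is constant on each block $\{(b-1)m+1,\dots,bm\}$, $b\in[K]$. The learner knows $m$.

Losses and policies may change inside a block. The regret, the hard violation, and the number of violations of size at least $v$ are
$$\mathcal R_T=\sum_{t=1}^TV^{\pi_t}(\ell_t)-\min_{\pi\in\Pi^\star}\sum_{t=1}^TV^\pi(\ell_t),\qquad \mathcal Z_T=\sum_{t=1}^T\big(V^{\pi_t}(c_t)\big)^+,\qquad \mathcal N_T(v)=\#\{t:V^{\pi_t}(c_t)\ge v\}.$$
We also use the normalized expected and observed costs
$$x_t=\frac1HV^{\pi_t}(c_t),\qquad X_t=\frac1H\sum_{h<H}c_t(s_h,a_h).$$
Both lie in $[-1,1]$, and $X_t$ has conditional mean $x_t$.

### 3.2 Occupancy Measures

The occupancy measure $\rho^\pi(s,a)$ is the probability that $\pi$ visits $(s,a)$. Its entries sum to $H$, and $V^\pi(g)=\langle\rho^\pi,g\rangle$. Let $\Omega$ be the set of occupancy measures. We use the following result, with the loss of the best policy replaced by its trivial bound $HK$.

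**Theorem 1 (Lee et al., 2020, Theorem 4.1).** *Consider $K$ episodes of an unconstrained MDP with unknown transitions, bandit feedback and losses $g_b(s,a)\in[0,1]$. There is a polynomial-time learner whose occupancy measures $\rho^{(b)}$ satisfy, against any adaptive adversary and with probability at least $1-\delta'$,*
$$\max_{\rho\in\Omega}\sum_{b=1}^K\langle\rho^{(b)}-\rho,g_b\rangle\le B(K,\delta')=\widetilde{\mathcal O}\big(HS\sqrt{AK}+S^5A^2\big).$$

We call it the *base learner*. Its policy is a function of its past observations, so the adversary may see that policy before choosing $g_b$.

### 3.3 Chebyshev Polynomials

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k\ge1$, and let $\kappa_{k,i}=\sin^2(i\pi/k)$. Define
$$\Lambda_k(x)=\frac{1+\mathsf T_k(1+2x)}2,\qquad F_k(x)=\prod_{i=1}^{k-1}\Big(1+\frac{x}{\kappa_{k,i}}\Big),\qquad \varepsilon_k=\max_{0\le u\le1}\frac u{\Lambda_k(u)}.$$

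**Lemma 1.**

*(a) $\Lambda_k(-\sin^2\vartheta)=\cos^2(k\vartheta)$ and $\Lambda_k(\sinh^2v)=\cosh^2(kv)$. Hence $0\le\Lambda_k\le1$ on $[-1,0]$, and $\Lambda_k$ increases on $[0,\infty)$.*

*(b) $\Lambda_k(x)=1+k^2xF_k(x)$, and $\prod_{i=1}^{k-1}\kappa_{k,i}=k^2/4^{k-1}$.*

*(c) $F_k\ge0$ on $[-1,\infty)$. If $k$ is odd, $F_k\ge0$ on $\mathbb R$.*

*(d) $\varepsilon_1=1/2$, $\varepsilon_2=1/8$, and $0.439\le k^2\varepsilon_k\le1/2$. Also $k^2\varepsilon_k\to\max_{v>0}(v/\cosh v)^2=0.439\ldots$.*

*Proof.* See Appendix A.1. □

**Lemma 2.** *Let $y_0=u>0$ and $y_{i+1}=-\sin^2(i\pi/(2k))$ for $0\le i\le k$. There are probability measures $\mu_0$ on the odd-indexed nodes and $\mu_1$ on the even-indexed nodes whose first $k$ moments agree, and*
$$\mu_0(\{0\})\ge\mu_1(\{u\})=1/\Lambda_k(u).$$
*If the nodes are moved slightly, measures with equal first $k$ moments persist, and their masses vary continuously.*

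*Proof.* See Appendix A.2. □

### 3.4 The corridor CMDP: a toy example

Both lower bounds use the following CMDP $\mathcal M_{n,H}$, where $H\ge2$. At $s_0$, action $f\in\{1,2\}$ leads to a uniformly random one of the $n$ *corridors* of *family* $f$. A corridor is a path of $H-1$ states that leads to $s_H$ whatever actions are played. Thus $S=2+2n(H-1)$ and $A=2$.

Losses and costs vanish at $s_0$. In each block, every corridor carries a *label* in $\{-1,+1\}$, which is the constraint cost of all its state-action pairs. If $\bar z_f$ is the average label of family $f$, then
$$V^{\pi_t}(c_t)=(H-1)\big(\pi_t(1\mid s_0)\,\bar z_1+\pi_t(2\mid s_0)\,\bar z_2\big).\tag{1}$$
Each episode reveals one label.

Take $n=2$ and $m=1$. In one world, the labels of family 1 are $(+1,-1)$ or $(-1,+1)$ with equal probability, so action 1 is always feasible. In another world they are $(+1,+1)$ or $(-1,-1)$, so action 1 violates the constraint half of the time. In both worlds, the learner sees a fair coin. The next section develops this example.

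## 4 Known Transition Function

In this section the learner knows $\mathcal M_{n,H}$ and the adversary is oblivious.

### 4.1 Fixed Block Length and Known Transition

Fix $m\ge1$, $u\in(0,1]$ and $\gamma>0$. Take the nodes of Lemma 2 with $k=m$, and round them up to the grid $\{-1+2j/n:0\le j\le n\}$, with $n$ even. For $n$ large enough, we obtain measures $\mu_0,\mu_1$ on this grid with the same first $m$ moments, such that
$$\mu_0([-1,0])=1,\qquad \mu_1([u,1])\ge1/\Lambda_m(u)-\gamma.\tag{2}$$

Family 2 always has label $-1$ and loss $1$ per step. Family 1 has loss $0$. In world $\omega\in\{0,1\}$, independently for each block, draw $\bar z_1\sim\mu_\omega$. Then draw the labels of family 1 uniformly among sign vectors with average $\bar z_1$. Action 2 is strictly feasible in both worlds.

**The worlds are indistinguishable.** Given $\bar z_1$, there are $N=n(1+\bar z_1)/2$ positive labels. Fix $j\le m$ distinct corridors of family 1 and a sign pattern with $i$ positive entries. These corridors show that pattern with probability
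$$\frac{(N)_i\,(n-N)_{j-i}}{(n)_j},$$
where $(\cdot)_i$ is the falling factorial. This is a polynomial of degree at most $m$ in $\bar z_1$, so its mean is the same in both worlds.

The probability of any transcript of a block is such a mean, multiplied by action and transition probabilities that do not depend on $\omega$. Blocks are independent. Therefore $(\pi_1,\dots,\pi_T)$ has the same law in both worlds.

**Low regret forces action 1.** Put $q_t=\pi_t(2\mid s_0)$. In world 0, action 1 is always feasible and has no loss, so $\mathcal R_T=(H-1)\sum_tq_t$. If the expected regret is at most $R$ on every fixed sequence, then
$$\mathbb E_1\sum_tq_t=\mathbb E_0\sum_tq_t\le\frac R{H-1}.\tag{3}$$

**Action 1 is unsafe in world 1.** By Eqn. 1, $V^{\pi_t}(c_t)\ge(H-1)(\bar z_1-2q_t)$. Hence
$$\big(V^{\pi_t}(c_t)\big)^+\ge(H-1)(\bar z_1^+-2q_t),\qquad \mathbf 1\{V^{\pi_t}(c_t)\ge(u-\gamma)(H-1)\}\ge\mathbf 1\{\bar z_1\ge u\}-\frac{2q_t}\gamma.$$
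Sum over $t$, take expectations in world 1, and apply Eqns. 2 and 3. For each of the two quantities, some fixed label sequence does at least as badly as the average. This proves the following theorem.

**Theorem 2.** *For every $m\ge1$, $u\in(0,1]$ and $\gamma>0$ there is an $n$ such that the following holds for all $H\ge2$ and all multiples $T$ of $m$. If a learner on $\mathcal M_{n,H}$ has expected regret at most $R$ against every oblivious adversary, then*
$$\sup\mathbb E[\mathcal Z_T]\ge\Big(\frac u{\Lambda_m(u)}-\gamma\Big)(H-1)T-2R,$$
$$\sup\mathbb E\big[\mathcal N_T\big((u-\gamma)(H-1)\big)\big]\ge\Big(\frac1{\Lambda_m(u)}-\gamma\Big)T-\frac{2R}{\gamma(H-1)},$$
*where the suprema range over oblivious adversaries. This remains true if the learner knows the losses and a policy with $V^\pi(c_t)=-(H-1)$ for all $t$.*

**Remark 1.** For $m=u=1$ the nodes are $1,0,-1$, so $n=2$ needs no rounding. With $H=2$ we get $\sup\mathbb E[\mathcal Z_T]\ge T/2-2R$ on a CMDP with six states. No learner restricted to bandit feedback can therefore satisfy the bounds in Theorems 3 and 5 of Anonymous (n.d.).

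The error there occurs between Eqns. 40 and 41. The surrogate regret is bounded by $T_1-T_2$, and an upper bound on the bias $T_2$ is substituted where a lower bound is needed. The same step recurs in Eqns. 82 and 89 of that paper. Its bandit algorithms also update their multiplier with $(V^{\pi_t}(c_t))^+$, which is not observed. Our lower bounds do not affect its full-feedback results.

### 4.2 Growing Block Length and Known Transition

For large $m$, matching about $\ln T$ moments on a short interval is enough.

**Lemma 3.** *Let $k\le m$ and $\Delta=\frac17\sqrt{k/m}$. Take two laws on $[-2\Delta,2\Delta]$ with the same first $k$ moments. Draw $x$ from one of them, and then draw $m$ independent signs with mean $x$. The two resulting laws of the signs are within total variation $2^{-k}$. They coincide if $k=m$.*

*Proof.* See Appendix A.3. □

Set
$$k=\min\{m,\lceil\log_2(40T)\rceil\},\qquad \Delta=\tfrac17\sqrt{k/m},\qquad a=\Delta/k^2,\qquad n=\lceil128a^{-2}\ln(400T)\rceil.\tag{4}$$
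Apply Lemma 2 with $u=1/k^2$, and push both measures forward by $y\mapsto\Delta y-a/8$. Call the results $\mu_0'$ and $\mu_1'$. They satisfy the hypothesis of Lemma 3, and $\mu_0'$ is supported on $(-\infty,-a/8]$. Since $\Lambda_k(1/k^2)\le\cosh^21$, we have
$$\mu_0'(\{-a/8\})\ge\mu_1'(\{7a/8\})\ge0.41.$$

All losses are now zero. In world $\omega\in\{1,2\}$, independently for each block, family $\omega$ draws a mean from $\mu_0'$. The other family independently draws a mean from $\mu_1'$. The labels are independent signs with these means.

Let $\mathcal E$ be the event that, in every block, both label averages lie within $a/8$ of their means. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le4Te^{-na^2/128}\le0.01$. On $\mathcal E$, action $\omega$ is always feasible.

Fix an episode $t$. Let $\mathcal D$ be the event that, in its block, family $\omega$ has mean $-a/8$ and the other family has mean $7a/8$. This event has the same probability in both worlds, at least $0.168$. Let $p_t$ be the probability that $\pi_t$ plays the action other than $\omega$ at $s_0$. On $\mathcal E\cap\mathcal D$, Eqn. 1 gives $V^{\pi_t}(c_t)\ge(H-1)a(p_t-1/4)$. Thus
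$$\mathbf 1_{\mathcal E}\big(V^{\pi_t}(c_t)\big)^+\ge(H-1)a\big(\mathbf 1_{\mathcal D}(p_t-1/4)-\mathbf 1_{\mathcal E^c}\big).\tag{5}$$

We next compare the laws of $\pi_t$ in the two worlds, conditionally on $\mathcal D$. The learner's observations can be generated from $m$ signs per family and block, by assigning a label to a corridor at its first visit.

- By Lemma 3, the signs of earlier blocks contribute total variation at most $0.05$.
- The current block has $2m$ independent signs. Their means lie in $[-1/7,1/7]$ and differ by $a$ between the worlds. The Kullback–Leibler divergence is at most $2m\cdot\frac{49}{48}a^2\le\frac1{24}$, so Pinsker's inequality bounds the total variation by $0.15$.

Since $p_t$ refers to opposite actions in the two worlds, $\mathbb E_1[p_t\mid\mathcal D]+\mathbb E_2[p_t\mid\mathcal D]\ge0.8$. Averaged over the two worlds, the expectation of the right side of Eqn. 5 is therefore at least
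$$(H-1)a\,(0.168\cdot0.15-0.01)\ge0.015\,(H-1)a.$$
Sum over $t$ and choose the worst label sequence in $\mathcal E$. As $a=1/(7\sqrt m\,k^{3/2})$, we obtain the next theorem.

**Theorem 3.** *Let $H\ge2$, let $m$ divide $T$, and take $k$ and $n$ from Eqn. 4. For every learner on $\mathcal M_{n,H}$ there is an oblivious adversary, with zero losses, for which*
$$\mathbb E[\mathcal Z_T]\ge\frac{(H-1)T}{500\sqrt m\,k^{3/2}}.$$

## 5 Unknown Transition Function

Now $\mathcal P$ is unknown and the adversary is adaptive. With full feedback one would penalize $\mathbf 1\{x_t>0\}\,c_t$. We estimate a different multiplier from $m-1$ trajectories of a block, and give the remaining trajectory to the base learner.

Call $\psi:[-1,1]^{m-1}\to[-M,M]$ an *admissible weight* if, for every law $\nu$ on $[-1,1]$,
$$w(\nu):=\mathbb E\,\psi(U_1,\dots,U_{m-1})\ge0,\qquad U_i\text{ i.i.d. with law }\nu.$$
For a confidence level $\delta\in(0,1)$, set
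$$D=\sqrt{8K\ln(10SAK^2/\delta)},\qquad G=\frac{3}{H}B\Big(K,\frac\delta{2K}\Big)+3D,\qquad \Gamma=mHG=\widetilde{\mathcal O}\big(HS\sqrt{AmT}+mS^5A^2\big).\tag{6}$$

---

**Algorithm 1** `Fejér Primal-Dual (FPD)`

**Require:** an admissible weight $\psi$ with bound $M$, and $\delta\in(0,1)$.

Set $j=\theta=Q=0$. Start the base learner with horizon $K$ and confidence $\delta/(2K)$.

**for** $b=1,\dots,K$ **do**

1. Play the base learner's policy in all $m$ episodes of block $b$, and record the values $X_t$.
2. Draw an episode $t_b$ uniformly from the block. Apply $\psi/M$ to the other $m-1$ values $X_t$ and call the result $W_b$. Put $Y_b=W_bX_{t_b}$.
3. Give the base learner the trajectory of episode $t_b$, together with the values along it of
$$g_b=\frac{\ell_{t_b}+2^j\theta\,(\mathbf 1+W_b\,c_{t_b})}{3\cdot2^j}.$$
4. Update $\theta\leftarrow\operatorname{clip}_{[0,1]}(\theta+Y_b/\sqrt K)$ and $Q\leftarrow Q+Y_b$.
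5. If $Q\ge2G$, set $j\leftarrow j+1$ and $\theta=Q=0$, and restart the base learner.

**end for**

---

The entries of $g_b$ lie in $[0,1]$, and every quantity the algorithm uses is observed. Let $\nu_t$ be the law of $X_t$ given $\pi_t$ and $c_t$. It has mean $x_t$ and is constant on each block.

**Lemma 4.** *For any admissible weight, with probability at least $1-\delta$, `FPD` satisfies*
$$\mathcal R_T\le2\Gamma,\qquad H\sum_{t=1}^Tx_t\,w(\nu_t)\le4M\Gamma\log_2(4T).$$

*Proof.* See Appendix A.4. □

It remains to choose $\psi$ so that $x\,w(\nu)$ nearly dominates $x^+$.

### 5.1 Fixed Block Length and Unknown Transition

We take
$$\psi(U_1,\dots,U_{m-1})=\prod_{i=1}^{m-1}\Big(1+\frac{U_i}{\sin^2(i\pi/m)}\Big),\qquad M=F_m(1).\tag{7}$$
If $\nu$ has mean $x$, independence gives $w(\nu)=F_m(x)$. This is nonnegative by Lemma 1(c), so $\psi$ is admissible. At $x=-\sin^2\vartheta$, it equals the Fejér kernel $\sin^2(m\vartheta)/(m\sin\vartheta)^2$.

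By Lemma 1, $m^2x\,w(\nu)=\Lambda_m(x)-1$ and
$$4m^2M=4\sinh^2(m\operatorname{arsinh}1)\le(1+\sqrt2)^{2m}\le6^m.$$
Multiplying the second bound of Lemma 4 by $m^2/H$ therefore bounds $\sum_t\Lambda_m(x_t)$. On $[-1,1]$ we have $\Lambda_m\ge0$, and hence
$$x^+\le\varepsilon_m\Lambda_m(x),\qquad \mathbf 1\{x\ge u\}\le\Lambda_m(x)/\Lambda_m(u)\quad(0<u\le1).$$
This proves our main upper bound.

**Theorem 4.** *Run `FPD` with the weight in Eqn. 7, and put $E=6^m\Gamma\log_2(4T)/H$. With unknown transitions, bandit feedback and an adaptive adversary, with probability at least $1-\delta$,*
$$\mathcal R_T\le2\Gamma,\qquad \sum_{t=1}^T\Lambda_m(x_t)\le T+E.$$
*On the same event, $\mathcal Z_T\le\varepsilon_mH(T+E)$, and $\mathcal N_T(uH)\le(T+E)/\Lambda_m(u)$ for all $u\in(0,1]$.*

### 5.2 Growing Block Length and Unknown Transition

The factor $6^m$ is too large once $m\gg\ln T$. We then use a kernel of lower degree, and apply it only when a pilot estimate cannot determine the sign of $x_t$.

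Let $k\le(m-1)/2$ be odd, and put
$$r=\Big\lfloor\frac{m-1}{2k}\Big\rfloor,\qquad \Delta=\frac2{\sqrt r},\qquad \beta=\frac\Delta{k^2}.$$
Let $\bar U_0$ be the average of the first $kr$ arguments. Let $\bar U_1,\dots,\bar U_{k-1}$ be the averages of $k-1$ further disjoint groups of $r$ arguments. Define
$$\Psi=\mathbf 1\{\bar U_0>\Delta\}+\mathbf 1\{|\bar U_0|\le\Delta\}\prod_{i=1}^{k-1}\Big(1+\frac{\bar U_i}{2\Delta\kappa_{k,i}}\Big),\qquad \psi=\operatorname{clip}_{[-65^k/\beta,\,65^k/\beta]}(\Psi)+\beta.\tag{8}$$

**Lemma 5.** *This weight is admissible with $M=65^kk^2\sqrt m$. If $\nu$ has mean $x$, then $x^+\le x\,w(\nu)+5\beta$.*

*Proof.* See Appendix A.5. □

Since $r\ge m/(6k)$, we have $5\beta\le25/(\sqrt m\,k^{3/2})$. Lemmas 4 and 5 now give the following.

**Theorem 5.** *Let $k\le(m-1)/2$ be odd, and run `FPD` with the weight in Eqn. 8. In the setting of Theorem 4, with probability at least $1-\delta$,*
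$$\mathcal R_T\le2\Gamma,\qquad \mathcal Z_T\le\frac{25HT}{\sqrt m\,k^{3/2}}+4\cdot65^kk^2\sqrt m\;\Gamma\log_2(4T).$$

### 5.3 Unannounced Changes and Unknown Transition

Suppose instead that $c_t$ changes at most $K=T/m$ times, at episodes hidden from the learner. The learner knows $m$ and keeps its own blocks of that length. It tracks the sign of $x_t$ by
$$\sigma_1=0,\qquad \sigma_{t+1}=\operatorname{clip}_{[0,1]}\big(\sigma_t+X_t/\sqrt m\big),$$
and uses $W_b=\sigma_{t_b}$ in step 2 of `FPD`. Appendix A.6 proves the resulting bound.

**Theorem 6.** *Under Assumption 1, if an adaptive adversary changes the constraint at most $T/m$ times, then with probability at least $1-\delta$ this variant satisfies*
$$\mathcal R_T\le2\Gamma,\qquad \mathcal Z_T\le\frac{3HT}{2\sqrt m}+4\Gamma\log_2(4T).$$

## 6 Optimality of the bounds

**Minimax Optimality:** Taking $\delta=1/T$ turns our upper bounds into bounds in expectation. Fix $m$. Call a guarantee *attainable* if, for all $S$, $A$ and $H$, some learner meets it in the worst case while keeping its worst-case expected regret $o(T)$.

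**Corollary 1.** *The least $\varepsilon$ for which $\mathbb E[\mathcal Z_T]\le\varepsilon HT+o(T)$ is attainable is $\varepsilon_m$. For $u\in(0,1)$, the least $p$ for which $\mathbb E[\mathcal N_T(uH)]\le pT+o(T)$ is attainable is $1/\Lambda_m(u)$. `FPD` attains all these values at once.*

*Proof.* Theorem 4 gives attainability. For the first lower bound, use Theorem 2 at the maximizer that defines $\varepsilon_m$, and let $\gamma\to0$ and $H\to\infty$. For the second, use it at some $u'>u$, with $\gamma$ small and $H$ so large that $(u'-\gamma)(H-1)\ge uH$. Then let $\gamma\to0$ and $u'\to u$. □

**Corollary 2.** *There is an absolute constant $C_0$ with the following property. Let $T,H\ge2$, $2\le A\le T^{1/10}$ and $C_0Hm\ln^4T\le S\le T^{1/10}$. Over CMDPs of horizon $H$ with at most $S$ states and $A$ actions, the minimax expected hard violation is*
$$\Theta\left(\frac{HT}{\sqrt m\,\min\{m,\ln T\}^{3/2}}\right).$$
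*`FPD` attains this rate with regret $\mathcal O(\Gamma)$.*

*Proof.* In Theorem 3 we have $n=\mathcal O(m\ln^4T)$, so $\mathcal M_{n,H}$ has at most $S$ states. This gives the lower bound.

For the upper bound, a large $C_0$ forces $T$ to be large. If $m\le2$, the trivial bound $\mathcal Z_T\le HT$ suffices. Otherwise apply Theorem 5 with the largest odd $k\le\min\{(m-1)/2,(\ln T)/50\}$. Then $65^k\le T^{0.084}$, $\sqrt m\le T^{0.05}$ and $\Gamma=\widetilde{\mathcal O}(HT^{0.8})$. The second term of Theorem 5 is thus $\widetilde{\mathcal O}(HT^{0.934})$, while the first is at least $HT^{0.95}/\ln^{3/2}T$. □

The adversary of Theorem 3 makes at most $T/m$ changes. So in the same range of sizes, Theorem 6 is optimal up to a factor $\mathcal O(\ln^{3/2}T)$.

**Constant Factors:** Some exponential factor in Theorem 4 is necessary: no learner guarantees
$$\mathbb E[\mathcal Z_T]\le\varepsilon_mHT+e^{o(m)}\operatorname{poly}(S,A,H,\ln T)\sqrt T.$$
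To see this, take $H=2$ and $T=m2^{\lfloor m/200\rfloor}$ with $m\to\infty$, and use the CMDP of Theorem 3. The right side above is at most $(1+o(1))T/m^2$, while Theorem 3 eventually gives at least $5T/m^2$.

The dependence of $\Gamma$ on $S$ and $A$ comes from the base learner. Any learner with a better guarantee of the form in Theorem 1 improves it. Our lower bounds need a state space that is large relative to $m$, and we do not claim that $\varepsilon_m$ is optimal for each individual CMDP.

## 7 Conclusion

Under bandit feedback and fully adversarial constraints, hard violation is linear in the worst case. If each constraint lasts for a known block of $m$ episodes, the best size-independent violation per step for a no-regret learner is exactly $\varepsilon_m$, which is about $0.44/m^2$. One Chebyshev polynomial determines both the worst adversary and the best multiplier.

Two questions remain open. One is the exact constant for a given small CMDP. The other is whether a rate better than $1/\sqrt m$ is possible when the change times are hidden.

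## Broader Impact Statement

This work is theoretical. It shows that a learner can be unsafe in a constant fraction of episodes while its observations look exactly like those of a safe one. Safety claims for systems with changing constraints should account for this possibility.

## References

V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

Anonymous. Optimal regret and hard violation for constrained Markov decision processes with adversarial losses and constraints. Manuscript under review, n.d.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

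M. Castiglioni, A. Celli, A. Marchesi, G. Romano, and N. Gatti. A unifying framework for online optimization with long-term constraints. *NeurIPS*, 2022.

C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.

V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

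S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372, 2024.

F. E. Stradi, E. F. Chiefari, M. Castiglioni, A. Marchesi, and N. Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114, 2025.

F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

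Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

K. Yu, H. Wei, and D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.

M. Zhang. B$^2$OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

J. Zhu, K. Yu, D. Lee, X. Liu, and H. Wei. An optimistic algorithm for online CMDPs with anytime adversarial constraints. *ICML*, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Appendix

We give the remaining proofs in order of appearance. We twice use the standard bound for projected gradient ascent (Zinkevich, 2003). If $\theta_1\in[0,1]$ and $\theta_{i+1}=\operatorname{clip}_{[0,1]}(\theta_i+\eta Y_i)$ with $|Y_i|\le1$, then for every interval $I$ and every $\theta^\star\in[0,1]$,
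$$\sum_{i\in I}(\theta^\star-\theta_i)Y_i\le\frac1{2\eta}+\frac{\eta|I|}2.\tag{9}$$

### A.1 Proof of Lemma 1

(a) Use $\mathsf T_k(\cos2\vartheta)=\cos2k\vartheta$ and $\mathsf T_k(\cosh2v)=\cosh2kv$.

(b) Substitute $z=1+2x$ in the factorization $\mathsf T_k(z)-1=2^{k-1}\prod_{i=0}^{k-1}(z-\cos(2i\pi/k))$. This gives
$$\Lambda_k(x)-1=4^{k-1}x\prod_{i=1}^{k-1}(x+\kappa_{k,i}).$$
Both claims follow from $\Lambda_k'(0)=\mathsf T_k'(1)=k^2$.

(c) Since $\kappa_{k,i}=\kappa_{k,k-i}$, the factors of $F_k$ pair into squares. For even $k$ one factor is left over, and it equals $1+x$.

(d) The first two values follow from $\Lambda_1(u)=1+u$ and $\Lambda_2(u)=(1+2u)^2$. For $k\ge2$, substitute $u=\sinh^2(v/k)$:
$$k^2\varepsilon_k=\max_{0\le v\le k\operatorname{arsinh}1}\Big(\frac{k\sinh(v/k)}{\cosh v}\Big)^2.$$
As $k$ grows, $k\sinh(v/k)$ decreases to $v$. Hence the maximum is at most $\sup_{u\ge0}4u/(1+2u)^2=1/2$. The range contains the maximizer $v\approx1.2$ of $v/\cosh v$, which gives the lower bound. Finally, the ratios converge uniformly on compact sets and are dominated by $2\sinh(v/2)/\cosh v$, which vanishes at infinity. This gives the limit. □

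### A.2 Proof of Lemma 2

For any nodes $y_0>\dots>y_{k+1}$, let $\alpha_i=1/\prod_{j\ne i}(y_i-y_j)$. Its sign is $(-1)^i$. A divided difference of order $k+1$ annihilates polynomials of degree at most $k$, so $\sum_i\alpha_ip(y_i)=0$ for every such $p$.

Taking $p=1$ shows that the weights $|\alpha_i|$ have the same total on odd and even indices. Normalizing them gives $\mu_0$ and $\mu_1$, with equal first $k$ moments. The masses are continuous in the nodes.

For the stated nodes, Lemma 1(a) gives $\Lambda_k(y_i)=1$ for odd $i$, and $\Lambda_k(y_i)=0$ for even $i\ge2$. Therefore
$$1=\int\Lambda_k\,d\mu_0=\int\Lambda_k\,d\mu_1=\mu_1(\{u\})\Lambda_k(u).$$
Since $y_1=0$, we also have $|\alpha_1|/|\alpha_0|=\prod_{j\ge2}(u-y_j)/(-y_j)\ge1$. □

### A.3 Proof of Lemma 3

Given $x$, the density of the signs $z\in\{-1,1\}^m$ with respect to the uniform law is
$$\prod_{i=1}^m(1+xz_i)=\sum_{J\subseteq[m]}x^{|J|}\prod_{i\in J}z_i.$$
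Average over $x$ under each law and subtract. Terms with $|J|\le k$ cancel, which settles the case $k=m$. By orthonormality, the squared $L^2$-norm of the difference is at most
$$\sum_{j>k}\binom mj\,4(2\Delta)^{2j}\le4\sum_{j>k}\Big(\frac{4em\Delta^2}{j}\Big)^j\le4\sum_{j>k}4^{-j}=\tfrac43\,4^{-k}.$$
The total variation is at most half this $L^2$-norm. □

### A.4 Proof of Lemma 4

Let $\rho^{(b)}$ be the occupancy measure played in block $b$, and let $\theta_b$ be the value of $\theta$ in step 3. Let $\bar\ell_b$ be the average loss vector of the block. *Phase* $j$ is the set $I_j$ of blocks played with index $j$.

**Step 1: the base learner faces a valid adaptive adversary.** The policy is fixed during a block, so its $m$ trajectories are conditionally i.i.d. and independent of $t_b$. We may therefore draw the adversary's randomness, $t_b$ and the other $m-1$ trajectories first. Together with the past, they determine $\ell_{t_b}$, $c_{t_b}$ and $W_b$, and hence $g_b$. The trajectory of episode $t_b$ is then a fresh sample.

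Pad each phase with zero losses to length $K$, and apply Theorem 1 conditionally on the start of the phase. There are at most $K$ phases. So, with probability at least $1-\delta/2$,
$$\sum_{b\in I_j}\langle\rho^{(b)}-\rho,g_b\rangle\le B:=B\big(K,\delta/(2K)\big)\quad\text{for all }j\text{ and all }\rho\in\Omega.\tag{10}$$

**Step 2: concentration.** Condition on the past and on the policy and constraint of block $b$. Then $W_b$ and $X_{t_b}$ are independent, with means $w_b:=w(\nu_{t_b})/M\ge0$ and $x_{t_b}$. Also, $t_b$ is uniform given all losses of the block. Hence the following are martingale differences, bounded by $2$ in absolute value:

1. $\theta_b(W_b-w_b)\,c_{t_b}(s,a)$, for each $(s,a)$;
2. $\theta_b(Y_b-W_bx_{t_b})$;
3. $w_bx_{t_b}-Y_b$;
4. $(\ell_{t_b}-\bar\ell_b)(s,a)$, for each $(s,a)$;
5. $\langle\rho^{(b)},\bar\ell_b-\ell_{t_b}\rangle/H$.

By Azuma's inequality, the sum of one such sequence over a fixed interval exceeds $D$ with probability at most $e^{-D^2/(8K)}$. There are at most $5SAK^2$ such sums. With probability at least $1-\delta/2$, all of them are at most $D$. From now on, assume this event and Eqn. 10.

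**Step 3: one phase.** Let $\rho^\star$ be the occupancy measure of any policy in $\Pi^\star$. Put
$$R_j=\frac1H\sum_{b\in I_j}\langle\rho^{(b)}-\rho^\star,\ell_{t_b}\rangle,\qquad Q_j=\sum_{b\in I_j}Y_b.$$
Since $\langle\rho^{(b)}-\rho^\star,\mathbf 1\rangle=0$, Eqn. 10 gives
$$R_j+2^j\sum_{b\in I_j}\theta_bW_bx_{t_b}\le2^j\Big(\frac{3B}H+\sum_{b\in I_j}\theta_bW_b\frac{\langle\rho^\star,c_{t_b}\rangle}H\Big).$$

In the last sum, write $W_b=w_b+(W_b-w_b)$. The first part contributes at most $0$, because $w_b\ge0$ and $\rho^\star$ is feasible. The second part contributes at most $D$ by item 1, because $\rho^\star/H$ is a probability vector.

On the left, item 2 and Eqn. 9 with $\theta^\star\in\{0,1\}$ give
$$\sum_{b\in I_j}\theta_bW_bx_{t_b}\ge\sum_{b\in I_j}\theta_bY_b-D\ge Q_j^+-\sqrt K-D.$$
As $\sqrt K\le D$, we conclude that
$$R_j+2^jQ_j^+\le2^jG.\tag{11}$$

**Step 4: all phases.** Let $J$ be the index of the last nonempty phase. For $j<J$ we have $Q_j\ge2G$, so Eqn. 11 gives $R_j\le-2^jG$. Consequently,
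$$\sum_{j\le J}R_j\le-(2^J-1)G+2^JG=G.$$
By items 4 and 5,
$$m\sum_b\langle\rho^{(b)}-\rho^\star,\bar\ell_b\rangle\le mH(G+2D)\le2\Gamma,$$
which is the regret bound.

Since $R_j\ge-K$ and $G\ge1$, every $j<J$ satisfies $2^j\le K$. Thus $J+1\le\log_2(4K)$. Each phase has $Q_j\le2G+1\le3G$, so
$$\sum_bY_b\le3G\log_2(4K).\tag{12}$$
Item 3 now gives $\sum_bw_bx_{t_b}\le4G\log_2(4K)$. Multiplying by $mHM$ finishes the proof. □

### A.5 Proof of Lemma 5

Write $x=2\Delta y$. Let $P_+$, $P_0$ and $P_-$ be the probabilities that $\bar U_0>\Delta$, $|\bar U_0|\le\Delta$ and $\bar U_0<-\Delta$. By independence,
$$v:=\mathbb E\Psi=P_++P_0F_k(y).$$
This is nonnegative because $k$ is odd.

By Hoeffding's inequality, $\bar U_0$ deviates from $x$ by at least $\tau\Delta$ in a given direction with probability at most $e^{-2k\tau^2}$. We draw two consequences.

- Let $P$ be $P_-$ if $x\ge0$ and $P_+$ if $x<0$. Then $|x|P\le2\Delta|y|e^{-2k(1+2|y|)^2}\le\Delta e^{-2k}\le\beta$.
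- If $|y|>1$, then $P_0\le e^{-2k(2|y|-1)^2}\le e^{-2ky^2}$.

**The mean.** If $x\ge0$, then $F_k(y)\ge1$, so $xv\ge x(1-P_-)\ge x-\beta$.

If $-1\le y<0$, Lemma 1 gives $|y|F_k(y)=(1-\Lambda_k(y))/k^2\le1/k^2$. If $y<-1$, Lemma 1(b) gives $|y|F_k(y)\le(4|y|)^k/k^2$, and therefore
$$P_0|y|F_k(y)\le\big(4|y|e^{-2y^2}\big)^k/k^2\le1/k^2.$$
So for all $x<0$ we have $|x|v\le\beta+2\Delta/k^2=3\beta$. In every case, $x^+\le xv+3\beta$.

**The second moment.** For $i\ge1$, the variable $\bar U_i/(2\Delta)$ has mean $y$ and variance at most $1/16$. Also $\prod_i\kappa_{k,i}^{-2}\le16^{k-1}$. Hence
$$\mathbb E\Psi^2\le1+P_0\big(16(1+|y|)^2+1\big)^{k-1}\le1+P_0\big(65\max\{1,y^2\}\big)^{k-1}\le1+65^{k-1}\le65^k,$$
where the third inequality uses the bound on $P_0$ when $|y|>1$.

**Clipping.** Clipping at $65^k/\beta$ changes the mean by at most $\beta\,\mathbb E\Psi^2/65^k\le\beta$. Thus $v\le w(\nu)\le v+2\beta$. It follows that $w(\nu)\ge0$ and, since $|x|\le1$, that $x^+\le x\,w(\nu)+5\beta$. Finally, $|\psi|\le65^kk^2\sqrt r/2+2\le65^kk^2\sqrt m$. □

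### A.6 Proof of Theorem 6

We follow Appendix A.4. Step 1 still applies, because $\sigma_{t_b}$, $c_{t_b}$ and $\ell_{t_b}$ are determined before the trajectory of episode $t_b$ is drawn. Items 2, 4 and 5 remain martingale differences given the history at the start of block $b$.

Put $\sigma_t^\star=\mathbf 1\{x_t>0\}$. Replace items 1 and 3 by
$$\frac1m\sum_{t\in\text{block }b}\sigma_t^\star(x_t-X_t)\qquad\text{and}\qquad\frac1m\sum_{t\in\text{block }b}\sigma_tX_t-Y_b.$$
These are also martingale differences bounded by $2$, so the same union bound holds.

The old item 1 is no longer needed in Step 3, because $W_b\ge0$ gives $W_b\langle\rho^\star,c_{t_b}\rangle\le0$ directly. The regret bound and Eqn. 12 follow as before.

The pair $(\pi_t,c_t)$, and hence $\sigma_t^\star$, is constant on each of at most $2K$ intervals that partition $[T]$. Applying Eqn. 9 on each of them with $\eta=1/\sqrt m$ gives
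$$\sum_t(\sigma_t^\star-\sigma_t)X_t\le K\sqrt m+\frac T{2\sqrt m}=\frac{3T}{2\sqrt m}.$$
Combining this with the two new items and Eqn. 12,
$$\sum_tx_t^+=\sum_t\sigma_t^\star x_t\le\frac{3T}{2\sqrt m}+m\Big(2D+\sum_bY_b\Big)\le\frac{3T}{2\sqrt m}+4mG\log_2(4K).$$
Multiplying by $H$ gives the claim. □
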